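# Generator-Mediated Bandits with Noisy Embeddings: The Minimax Price of Measurement Error

Claude

*Autonomous unpublished manuscript*

## Abstract

In a generator-mediated bandit, an agent picks one of $K$ prompts, a generative model returns a random treatment, and the reward depends on a $d$-dimensional embedding of that treatment. Brooks et al. [2025] bound regret by a treatment term plus a reward term, assuming that the agent's embedding is exact. We determine how far these guarantees extend when the embedding has a mean-zero error of relative variance $\kappa$. For linear rewards, one context and polynomially long horizons $T$, the minimax regret is, up to logarithms,

$$\sqrt{T\,\min\Big\{\sigma_2^2K,\ \ \sigma_2^2d+\sigma_1^2J+\kappa\sigma_1\sigma_2\,d\sqrt J+\kappa^2\sigma_1^2J\sqrt d\Big\}},\qquad J=\frac{KT}{T+M}.$$

Here $\sigma_1\le\sigma_2$ are the treatment and reward noise levels, and $M$ is the number of simulator calls. The two terms containing $\kappa$ come from new lower bounds. They show that an embedding with correlation at least $0.99$ to the true one, in every direction, can raise the optimal regret from $\sqrt{dT}$ to $d^{3/4}\sqrt T$. It can also multiply the necessary simulator budget by a factor of order $d$.

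## 1 Introduction

Adaptive interventions increasingly deliver text written on demand by a language model. The agent controls the prompt, while the user responds to the random message that the prompt produces. Brooks et al. [2025] formalize this as a *generator-mediated bandit*. Their algorithm, GAMBITTS, scores each message with a working embedding $Z\in\mathbb R^d$ and shares a reward model across prompts. For linear rewards, $C$ contexts and no simulator, they give a Bayesian regret bound of order

$$\sigma_1\sqrt{CKT}+\sigma_2d\sqrt T \tag{1}$$

up to logarithms, and a minimax lower bound of order $\sigma_1\sqrt{CKT}+\sigma_2\sqrt{dT}$. With enough simulator access, they remove the first term of (1).

These results assume that $Z$ equals the true embedding $Z^*$. In practice $Z$ is a learned score for qualities such as optimism or formality, and it is noisy. The experiments of Brooks et al. show good performance when $Z$ and $Z^*$ are strongly correlated and poor performance when they are not. This leaves open how strong the correlation must be, and whether another algorithm could avoid the loss.

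We answer both questions for a mild form of misspecification: $Z$ is $Z^*$ plus a small mean-zero error. Such an error leaves every prompt's mean embedding unchanged, so it does not affect the optimal rate when the generator is known. When the generator must be learned, it changes the polynomial order of the regret.

Our contributions are: $(a)$ a lower bound in which treatment noise and reward noise multiply, $(b)$ a second lower bound showing that no agent can retain (1) under a small constant error, $(c)$ an algorithm matching these bounds for every error level and simulator budget, and $(d)$ the resulting thresholds on embedding quality and simulator access.

## 2 Related Work

The closest work is Brooks et al. [2025], whose model and noise parameters we adopt. Other work on mediator feedback usually takes the action-to-mediator map as known [Eldowa et al., 2024; Drazkowski et al., 2026]. Liu et al. [2024] reduce that case to a linear bandit. They also show that a wholly unknown map removes the worst-case benefit of a mediator. Their bounds do not separate the two noise levels.

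Kim et al. [2023] and Guo et al. [2024] study noisy contexts that are observed before acting. Here the noisy vector arrives after acting, and its mean must be learned. Prompts then serve as instruments, as in Kallus [2018], Della Vecchia and Basu [2025] and Zhao et al. [2024]. Bibaut et al. [2024] estimate surrogate relations from many weak experiments under a fixed design. We are not aware of earlier minimax bounds containing either of our $\kappa$-dependent terms. Jin [2026] obtains the exponent $d^{3/4}$ in linear bandits from adaptively chosen action sets, whereas our prompts are fixed.

The proofs use several established ideas. Comparing group means to overcome measurement error goes back to Wald [1940]. Multiplying independent sample means to remove bias underlies jackknife instrumental variables [Angrist et al., 1999]. We also use phased elimination and determinant potentials [Lattimore and Szepesvári, 2020], the $\chi^2$ method for signal detection [Ingster and Suslina, 2003], and a best arm hidden among nearly orthogonal ones [Lattimore et al., 2020].

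## 3 Problem Formulation and Notation

There is one context, there are $K\ge2$ prompts, and the unknown reward parameter $\theta\in\mathbb R^d$ satisfies $\|\theta\|\le1$. When the agent *plays* prompt $a$, a fresh triple $(Z^*,U,\eta)$ is drawn from an unknown law depending on $a$. The agent observes

$$Z=Z^*+U,\qquad Y=\langle Z^*,\theta\rangle+\eta .$$

The agent plays $T$ times. It may also make up to $M$ *simulator calls*, at any times. A call returns a fresh $Z$ from a chosen prompt, with no reward and no regret.

For known parameters $0<\sigma_1\le\sigma_2\le B$ and $\kappa\in[0,1]$, every prompt satisfies the following.

- **(A1)** $\|Z^*\|\le B$ and $\|Z\|\le B$.
- **(A2)** $\langle Z^*,\theta\rangle$ is $\sigma_1$-subgaussian about its mean. Given $(Z^*,U)$, the noise $\eta$ is centered and $\sigma_2$-subgaussian.
- **(A3)** $\mathbb E[U\mid Z^*]=0$ and $\Omega_a\preceq\kappa\Sigma_a^*$, where $\Omega_a=\operatorname{Cov}(U)$ and $\Sigma^*_a=\operatorname{Cov}(Z^*)$.

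At $\kappa=0$ this is the one-context linear model of Brooks et al. In general, every nonconstant projection of $Z$ has correlation at least $(1+\kappa)^{-1/2}$ with the same projection of $Z^*$.

Write $\psi_a=\mathbb E Z=\mathbb EZ^*$, $\Sigma_a=\operatorname{Cov}(Z)=\Sigma_a^*+\Omega_a$ and $\mu_a=\langle\psi_a,\theta\rangle$. We study

$$R_T^*=\inf_{\text{agents}}\ \sup_{\text{environments}}\ \mathbb E\sum_{t=1}^T\big(\max_a\mu_a-\mu_{A_t}\big).$$

With $J=KT/(T+M)$, define

$$H=\min\Big\{\sigma_2^2K,\ \ \sigma_2^2d+\sigma_1^2J+\kappa\sigma_1\sigma_2\,d\sqrt J+\kappa^2\sigma_1^2J\sqrt d\Big\}. \tag{2}$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $\|v\|_S^2=v^\top Sv$.

## 4 Methodology: Calibrated Elimination

Regressing $Y$ on $Z$ within a prompt recovers $\theta$ up to a relative bias of order $\kappa$. The algorithm runs this regression once. It learns the remaining part of $\theta$ from the means of a few prompts, which we call *anchors*.

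Rescale treatments and rewards so that $\sigma_2=1$. If $M\le T$, set $M=0$, which at most doubles $H$. If now $H=K$, ignore the treatments and run UCB. Otherwise put

$$\omega=K^{-1/2},\qquad s=2\sigma_1+2\omega,\qquad \tau=2\kappa\sigma_1+8\omega,$$

$$\bar H=d+s^2J+\tau d\sqrt J+\tau^2J\sqrt d,\qquad L=C_0\log(2dKTB).$$

Here and below $C_0,C_1,C_2$ are large absolute constants. Since $\omega^2J\le1$, we have $\bar H\lesssim H<K$. Also $s\le4$ and $\tau\le10$.

A *draw* means a simulator call if $M>T$. If $M=0$, it means a play whose reward is discarded.

### 4.1 Estimating the Active Prompts

For a target accuracy $\epsilon$, set

$$\lambda=\frac{\epsilon^2}{\tau^2},\qquad q=\Big\lceil\frac{9L\bar H}{J\epsilon^2}\Big\rceil,\qquad q'=\Big\lceil\frac{9L^2d\tau^2}{\epsilon^2}\Big\rceil,\qquad m=\Big\lceil\frac{196L\bar H}{d\epsilon^2}\Big\rceil .$$

**Algorithm 1 (One phase).** *Inputs:* active prompts, accuracy $\epsilon$, matrices $S_a$, vector $\beta$.

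1. **Screen.** Start with $V=0$ and visit each active prompt $a$ once. Form two independent means $\bar Z,\bar Z'$ of $q$ draws each. If $\bar Z^\top(V+\lambda S_a)^{-1}\bar Z'>9$, make $a$ an anchor, let $\phi_a$ be the mean of $q'$ new draws, and add $\phi_a\phi_a^\top$ to $V$.
2. **Play** each anchor $j$ a further $m$ times. Let $\hat\mu_j$ be the average of $Y$ and $y_j$ the average of $Y-\langle Z,\beta\rangle$. Let $\Phi$ have columns $\phi_j$.
3. **Predict.** For each other active prompt $a$, form the mean $\bar Z''$ of $q$ new draws and set
$$\hat\mu_a=\big\langle\bar Z'',\ \beta+(\Phi\Phi^\top+\lambda S_a)^{-1}\Phi y\big\rangle .$$

### 4.2 The Full Algorithm

**Algorithm 2 (Calibrated elimination).**

1. **Calibrate.** For each prompt, make $\lceil C_1Ld^2K^2B^4\rceil$ pairs of plays. Let $\hat\Sigma_a$ and $\hat c_a$ be the averages over pairs of $\frac12(Z-Z')(Z-Z')^\top$ and $\frac12(Z-Z')(Y-Y')$. Set $S_a=\hat\Sigma_a+2\omega^2I$.
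2. **Choose** any $\beta$ with $\|\beta\|_{S_a}\le s$ and $\|\beta-S_a^{-1}\hat c_a\|_{S_a}\le\tau/2$ for all $a$.
3. **Eliminate.** Start with all prompts active and $\epsilon=1/(BK)$. While $\epsilon\ge\epsilon_*:=\sqrt{C_2L^3\bar H/T}$, run Algorithm 1, discard prompts whose estimate is more than $38\epsilon$ below the largest, and halve $\epsilon$.
4. **Commit** to any active prompt.

The algorithm stops after $T$ plays. If no $\beta$ exists or the simulator budget runs out, it plays prompt 1 from then on.

## 5 Theoretical Guarantees

Two baselines frame the results. An agent that ignores treatments achieves $\widetilde O(\sigma_2\sqrt{KT})$. An agent that knows every $\psi_a$ faces a finite-armed linear bandit and achieves $\widetilde O(\sigma_2\sqrt{dT})$ for every $\kappa$. All proofs are in Appendix A.

### 5.1 Matching Regret Bounds

**Theorem 1.** *With $L=C_0\log(2dKTB/\sigma_2)$, the agent of Section 4 has expected regret*

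$$\lesssim L^{3/2}\sqrt{TH}+L^3\sigma_2d^2K^3(B/\sigma_2)^5$$

*in every environment satisfying (A1)–(A3).*

Our main result is that every term of $H$ is necessary.

**Theorem 2.** *Suppose $T\ge K^2$ and $B\ge10\sigma_1\sqrt{d\log(400d(T+M))}$. Then*

$$R^*_T\gtrsim\frac{\sqrt{TH}}{\log^{1/4}(2K)} .$$

If also $T\ge d^4K^6(B/\sigma_2)^{10}$, the theorems give $R_T^*=\widetilde\Theta(\sqrt{TH})$. The interpretations below refer to this regime and ignore logarithms.

The lower bound uses a rank-one error to hide a component of $\theta$ from within-prompt regression. That component must then be found through differences between prompts, which can be hard in two ways.

- If only the best prompt has a shifted mean, the agent must detect a shift of unknown direction. This gives $\kappa^2\sigma_1^2J\sqrt d$.
- If all prompts are shifted in random directions, the lengths of the shifts reveal nothing. The agent must match a noisy estimate of the hidden component against a noisy estimate of each shift. The two signal-to-noise ratios multiply, which gives $\kappa\sigma_1\sigma_2d\sqrt J$.

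### 5.2 Consequences for Embeddings and Simulator Access

**Corollary 1.** *Let $M=0$ and $d\ge2$, and write $H(\kappa)$ for (2).*

1. *$H(\kappa)\lesssim(1+\kappa\sqrt d)\,H(0)$. The two sides have the same order when $K=d^3$ and $\sigma_1=\sigma_2/d$.*
2. *$H(\kappa)\lesssim(1+\kappa^2\sqrt d)(\sigma_1^2K+\sigma_2^2d^2)$. The two sides have the same order when $K=d^4$ and $\sigma_1=\sigma_2/d$.*

So, uniformly over $K$ and the noise levels, the exact-embedding rate survives if and only if $\kappa\lesssim d^{-1/2}$. The weaker guarantee (1) remains attainable if and only if $\kappa\lesssim d^{-1/4}$.

**Corollary 2.** *Let $M_*=KT(\sigma_1/\sigma_2)^2(d^{-1}+\kappa^2)$ and $\chi=M_*/(T+M)$. Then*

$$\min\{K/d,\sqrt\chi\}\le\frac{H}{\sigma_2^2d}\le2+2\chi .$$

*If $\chi\le1$, Theorem 1 also holds when the simulator calls are split evenly among prompts and made before deployment.*

For $K\gg d$, reaching the known-generator rate therefore takes on the order of $M_*$ treatment observations. Measurement error multiplies this requirement by $1+\kappa^2d$.

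## 6 Illustrative Examples

Take $B=\sigma_2=1$, $\sigma_1=1/d$, $M=0$ and $T=d^{28}$, with $d$ large. The table gives regret divided by $\sqrt T$, up to powers of $\log d$. The value $\kappa=0.02$ ensures correlation at least $0.99$.

| Prompts $K$ | Minimax, $\kappa=0$ | Minimax, $\kappa=0.02$ | Bound (1) | Ignoring treatments |
|---|---|---|---|---|
| $d^{5/2}$ | $d^{1/2}$ | $d^{5/8}$ | $d$ | $d^{5/4}$ |
| $d^3$ | $d^{1/2}$ | $d^{3/4}$ | $d$ | $d^{3/2}$ |
| $d^4$ | $d$ | $d^{5/4}$ | $d$ | $d^2$ |

In the first row, the product term alone sets the rate under measurement error. In the last row, every agent exceeds (1) by a polynomial factor.

## 7 Discussion and Future Work

With an exact embedding and one context, the factor $d$ in (1) can be lowered to $\sqrt d$, and the costs of learning the generator and the reward add. Preserving that rate requires the correlation between the embeddings to approach one as the dimension grows. The lower bounds also apply to any broader model of misspecification that contains (A3).

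Our rate is a worst-case rate, and the matching algorithm uses elimination with a known $\kappa$. We do not determine the dependence on the number of contexts, the cost of adapting to $\kappa$, or whether a Thompson sampler can attain (2). We have not optimized the polynomial horizon requirement.

## Appendix A: Further Theoretical Discussion

Appendix A.1 proves the upper bound, A.2 the lower bound, and A.3 the corollaries.

### A.1 Upper Regret Bound

We keep the normalization of Section 4. Rewards are then $\sqrt2$-subgaussian about their means, and gaps are at most $2B$. UCB has regret $\lesssim\sqrt{KT\log T}+KB$ [Lattimore and Szepesvári, 2020, Theorem 7.2], which settles the case $H=K$. Assume $H<K$.

We analyze calibration and the phases as if they all run to completion, since stopping them early only removes nonnegative regret. There are at most $T$ phases. The proof uses $O(Kd^2T)$ scalar concentration bounds, each failing with probability at most $4e^{-L}$ given the past. For large $C_0$, all of them hold except with probability $1/(BT)$. Failure contributes at most $2$ to the regret, so we work on the event that they hold.

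**Lemma 1 (Calibration).** *For all $a$, $S_a\succeq\Sigma_a+\omega^2I$ and $\|\theta\|_{S_a}\le s$. A feasible $\beta$ exists, and $\gamma:=\theta-\beta$ satisfies $\|\gamma\|_{S_a}\le\tau$.*

*Proof.* The averaged entries are $O(B^2)$-subgaussian, with means given by $\Sigma_a$ and $\Sigma_a^*\theta$. For large $C_1$, every entry is estimated within $\omega^2/d$. Hence

$$\Sigma_a+\omega^2I\preceq S_a\preceq\Sigma_a+3\omega^2I,\qquad\|\hat c_a-\Sigma_a^*\theta\|\le\omega^2 .$$

This gives $\|\theta\|_{S_a}^2\le2\sigma_1^2+3\omega^2\le s^2$. Since $\Omega_a\preceq\kappa S_a$,

$$\|\Omega_a\theta\|^2_{S_a^{-1}}\le\kappa\,\theta^\top\Omega_a\theta\le\kappa^2\sigma_1^2.$$

The decomposition

$$S_a\theta-\hat c_a=\Omega_a\theta+(S_a-\Sigma_a)\theta+(\Sigma_a^*\theta-\hat c_a)$$

now yields $\|\theta-S_a^{-1}\hat c_a\|_{S_a}\le\kappa\sigma_1+4\omega=\tau/2$. Thus $\theta$ is feasible, and the triangle inequality bounds $\gamma$. ∎

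Fix a phase, so $T^{-1/2}\le\epsilon\le1/(BK)$. Each of $q,q',m$ is at least $L\omega^2/\epsilon^2\ge LB^2K$. Put

$$\zeta=3\sqrt{L/q},\qquad \zeta'=3\sqrt{L/q'},\qquad \zeta_Y=14\sqrt{L/m}.$$

Then $\zeta^2\le\epsilon^2J/\bar H$ and $\zeta_Y^2\le\epsilon^2d/\bar H$. The four terms of $\bar H$ and the choice of $q'$ give, in turn,

$$\zeta_Y\le\epsilon,\quad\zeta s\le\epsilon,\quad\zeta\zeta_Y\sqrt{d/\lambda}\le\epsilon,\quad\zeta^2\sqrt d\le\lambda,\quad\zeta'^2\le\frac{\lambda}{dL}. \tag{3}$$

**Lemma 2 (Concentration).** *Let $\delta$ be the error of a mean of $q$ fresh draws from prompt $a$. For anchors $j$, let $\xi_j=y_j-\langle\psi_j,\gamma\rangle$. For vectors $v,w$ fixed before the relevant samples, each of*

$$|\langle v,\delta\rangle|\le\zeta\|v\|_{S_a},\qquad|\langle w,\xi\rangle|\le\zeta_Y\|w\|$$

*fails with probability at most $4e^{-L}$. For $q'$ draws, replace $\zeta$ by $\zeta'$.*

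*Proof.* By Bernstein's inequality, a sum of independent centered terms bounded by $b$, with total variance at most $\sigma^2$, has magnitude at most $\sigma\sqrt{2L}+2bL/3$ except with probability $2e^{-L}$.

For the first claim, take $\sigma=\|v\|_{S_a}/\sqrt q$ and $b=2B\sqrt K\|v\|_{S_a}/q$, and use $q\ge LB^2K$.

For the second, the reward averages contribute at most $2\|w\|\sqrt{L/m}$ by subgaussianity. For the averages of $\langle Z,\beta\rangle$, take $\sigma=s\|w\|/\sqrt m$ and $b=2B\sqrt Ks\|w\|/m$. They contribute at most $3s\|w\|\sqrt{L/m}$, and $2+3s\le14$. ∎

Applying Lemma 2 to the rows of a fixed matrix $A$ with $d$ rows gives

$$\|A\delta\|\le\zeta\|AS_a^{1/2}\|_F,\qquad\|A\xi\|\le\zeta_Y\|A\|_F. \tag{4}$$

**Lemma 3 (One phase).** *There are at most $dL$ anchors, and $|\hat\mu_a-\mu_a|\le19\epsilon$ for every active prompt.*

*Proof.* **Screening.** When $a$ is visited, write $S=S_a$, $W=V+\lambda S$ and $\ell=\|\psi_a\|_{W^{-1}}$. Let $\delta,\delta'$ be the errors of the two means. The test statistic equals

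$$\ell^2+\langle W^{-1}\psi_a,\delta+\delta'\rangle+\delta^\top W^{-1}\delta' .$$

Because $\lambda S\preceq W$, the middle term has magnitude at most $2\zeta\ell/\sqrt\lambda\le2\ell$. For the last term, apply Lemma 2 given $\delta$, and then (4):

$$|\delta^\top W^{-1}\delta'|\le\zeta\|S^{1/2}W^{-1}\delta\|\le\zeta^2\|S^{1/2}W^{-1}S^{1/2}\|_F\le\zeta^2\sqrt d/\lambda\le1 .$$

So anchors have $\ell>2$, and all other prompts have $\ell\le5$.

**Counting anchors.** For an anchor, Lemma 2 gives $\langle\phi_a,W^{-1}\psi_a\rangle\ge\ell^2-\ell$. By Cauchy–Schwarz, $\|\phi_a\|_{W^{-1}}\ge\ell-1>1$. Since $W\succeq V+\lambda\omega^2I$, each anchor at least doubles $\det(V+\lambda\omega^2I)$. As $\lambda\ge1/(100T)$, the number $k\le K$ of anchors satisfies

$$2^k\le(1+100K^2B^2T)^d.$$

Hence $k\le dL$.

**Prediction.** An anchor's error is at most $2\sqrt{L/m}\le\epsilon$. For any other prompt, now let $W=\Phi\Phi^\top+\lambda S$. This matrix has only grown since screening, so $\|\psi_a\|_{W^{-1}}\le5$.

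Write $y=\Phi^\top\gamma+b+\xi$, where $b_j=\langle\psi_j-\phi_j,\gamma\rangle$. Lemmas 1 and 2 with (3) give $\|b\|\le\sqrt k\,\zeta'\tau\le\epsilon$. Moreover $W^{-1}\Phi y=\gamma+v_1+v_2$, where

$$v_1=W^{-1}(\Phi b-\lambda S\gamma),\qquad v_2=W^{-1}\Phi\xi .$$

We have $\|v_1\|_W\le\|b\|+\sqrt\lambda\|\gamma\|_S\le2\epsilon$. Therefore $|\langle\psi_a,v_1\rangle|\le10\epsilon$ and $\|v_1\|_S\le2\tau$.

The matrix $\Phi$ is fixed before $\xi$ is sampled, so

$$|\langle\psi_a,v_2\rangle|\le\zeta_Y\|\Phi^\top W^{-1}\psi_a\|\le5\epsilon,$$

$$\|v_2\|_S\le\zeta_Y\|S^{1/2}W^{-1}\Phi\|_F\le\zeta_Y\sqrt{\operatorname{tr}(SW^{-1})}\le\zeta_Y\sqrt{d/\lambda}.$$

Finally, with $\delta''=\bar Z''-\psi_a$,

$$\hat\mu_a-\mu_a=\langle\psi_a,v_1+v_2\rangle+\langle\delta'',\theta+v_1+v_2\rangle.$$

By Lemma 2 and (3), its magnitude is at most $15\epsilon+\zeta\big(s+2\tau+\zeta_Y\sqrt{d/\lambda}\big)\le19\epsilon$. ∎

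*Proof of Theorem 1.* A phase makes $km\lesssim L^2\bar H/\epsilon^2$ anchor plays. Since $\tau^2d^2\le\bar H^2/J\lesssim K\bar H/J$, its number of draws is at most

$$3Kq+dLq'\lesssim\frac{L^3K\bar H}{J\epsilon^2}.$$

If $M>T$, summing over phases gives $\lesssim KT/(C_2J)=(T+M)/C_2$ calls. This is within budget for large $C_2$. If $M=0$, then $J=K$. In both cases a phase has $\lesssim L^3\bar H/\epsilon^2$ plays.

Calibration costs $\lesssim Ld^2K^3B^5$, and the first phase costs $\lesssim L^3K^3B^3$. If no phase is run, then $T\lesssim L^3K^3B^2$, and the latter bound covers all rounds.

By Lemma 3, a best prompt always survives, and survivors of a phase have gap at most $76\epsilon$. Later phases therefore cost $\lesssim L^3\bar H/\epsilon_*$ in total. The last phase has $\epsilon<2\epsilon_*$, so commitment costs $\lesssim T\epsilon_*$. Both quantities are $\lesssim L^{3/2}\sqrt{TH}$. Undoing the rescaling proves the theorem. ∎

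### A.2 Lower Regret Bound

We return to the original scale and assume the hypotheses of Theorem 2. Agents are extended arbitrarily to unbounded observations. We use the chain rule for KL divergence and the inequalities $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

#### A.2.1 Gaussian Environments and the Classical Terms

**Lemma 4 (Clipping).** *Let $Z^*=\psi_a+\Lambda^{1/2}g$ and $U=\Omega^{1/2}g'$, where $g,g',\eta$ are independent and $g,g'$ are standard normal. Suppose (A2) and (A3) hold, $\Lambda,\Omega\preceq4\sigma_1^2I$, and $\|\psi_a\|\le3\sigma_1\sqrt d$. Then some environment satisfying (A1)–(A3) has the same means and, for every agent, a transcript within total variation $0.01$.*

*Proof.* Clip each coordinate of $g$ and $g'$ at $\pm\sqrt{2\log(400d(T+M))}$. Clipped coordinates remain symmetric and $1$-subgaussian. Both covariances shrink by the same factor. So (A2) and (A3) persist, and the assumption on $B$ gives (A1). At most $2d(T+M)$ coordinates are sampled, and the probability that any is clipped is at most $0.01$. ∎

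**Lemma 5.** *$R_T^*\gtrsim\sigma_2\sqrt{T\min\{d,K\}}$ and $R_T^*\gtrsim\sigma_1\sqrt{TJ}$.*

*Proof.* We use the standard two-point argument. Consider $k\ge2$ arms with means $(0,-\Delta,\dots,-\Delta)$ and at most $N$ observations with Gaussian noise of variance $\sigma^2$. Set $\Delta=\frac\sigma2\sqrt{(k-1)/N}$.

Some arm $a\ge2$ is observed at most $N/(k-1)$ times in expectation. Changing its mean to $+\Delta$ gives $\mathrm{KL}\le1/2$, hence $\mathrm{TV}\le1/2$. Consider whether arm 1 is played at least $T/2$ times. In one of the two environments, the sum of gaps is at least $T\Delta/2$ with probability at least $1/4$.

For the first claim, take $k=\min\{d+1,K\}$, $U=0$ and $\eta\sim\mathcal N(0,\sigma_2^2)$. Prompt 1 has $Z=0$, and prompt $a\ge2$ has $Z=Be_{\min\{a,k\}-1}$. Identical prompts count as one arm. The first $k-1$ coordinates of $\theta$ are $\pm\Delta/B$ and the rest are zero. The simulator is uninformative, so $N=T$, and $T\ge K^2$ ensures $\|\theta\|\le1$.

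For the second, take $k=K$, $N=T+M$, $\theta=e_1$, $U=0$ and $\eta=0$. Let $Z$ be $e_1$ times an $\mathcal N(\mu_a,\sigma_1^2)$ variable, and apply Lemma 4. ∎

#### A.2.2 Hiding a Direction in the Measurement Error

For Lemmas 6–9, assume $\kappa>0$, $d\ge2$ and $K\ge80$. Put $p=d-1$ and $\nu=\kappa\sigma_1/4$.

The *reduced problem* has parameters $u,x_1,\dots,x_K\in\mathbb R^p$. Playing $b$ returns independent observations

$$X\sim\mathcal N(x_b,\nu^2I),\qquad Y'\sim\mathcal N(\langle x_b,u\rangle,\tilde\sigma^2),$$

where $\tilde\sigma\ge\sigma_2$ is fixed. A simulator call returns only $X$. Call the parameters *admissible* if $\|u\|^2\le2$ and $\|x_b\|^2\le2\nu^2p$ for all $b$.

**Lemma 6.** *For a suitable $\tilde\sigma$, every admissible reduced problem is equivalent to a Gaussian environment covered by Lemma 4, with the same mean rewards. The equivalence does not depend on $u$ or the $x_b$.*

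*Proof.* Let $\alpha=\kappa/4$ and $w=(1,u)$. Take $\eta\sim\mathcal N(0,\sigma_2^2)$ and

$$\theta=\tfrac12(1,\alpha u),\quad\psi_b=\Big(0,\frac{2x_b}{\alpha}\Big),\quad\Omega=\frac{4\sigma_1^2\alpha}{1+\alpha\|u\|^2}ww^\top,\quad\Lambda=4\sigma_1^2I-\Omega .$$

Then $\|\theta\|\le1$, $\|\psi_b\|\le3\sigma_1\sqrt d$ and $\mu_b=\langle x_b,u\rangle$.

The eigenvalue of $\Lambda$ along $w$ is $4\sigma_1^2(1-\alpha)/(1+\alpha\|u\|^2)>0$. The ratio of the eigenvalues of $\Omega$ and $\Lambda$ along $w$ is $\alpha(1+\|u\|^2)/(1-\alpha)\le\kappa$. Since $\Omega$ vanishes on $w^\perp$, (A3) holds.

Next, $\Omega\theta=2\sigma_1^2\alpha w$, so

$$\operatorname{Cov}(Z)=4\sigma_1^2I,\qquad\operatorname{Cov}(Z,Y)=\Lambda\theta=2\sigma_1^2(1-\alpha)e_1,\qquad\theta^\top\Lambda\theta=(1-\alpha)\sigma_1^2 .$$

Thus (A2) holds, and the covariance of $(Z,Y)$ does not depend on $u$.

Write $Z=(Z_1,Z_{-1})$, and set $X=\alpha Z_{-1}/2$ and $Y'=Y-(1-\alpha)Z_1/2$. The map $(Z,Y)\mapsto(Z_1,X,Y')$ is a fixed bijection. Its three outputs are jointly Gaussian and uncorrelated, and $Z_1$ is pure noise. The other two have the required laws, with $\tilde\sigma^2=\sigma_2^2+\alpha(1-\alpha)\sigma_1^2$. ∎

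Set $n_Y=40T/K$ and $n_X=\lfloor40T/J\rfloor$. The *$a$-stopped transcript* ends at the first request that would exceed $n_Y$ plays of $a$, or $n_X$ plays and calls of $a$ combined. That request is recorded but not answered.

**Lemma 7.** *Fix an agent and a prior $Q$ for the reduced problem. Suppose that for every $a$ there is a prior $P_a$ such that:*

1. *with $P_a$-probability at least $0.9$, the parameters are admissible and $a$ beats every other prompt by at least $\Delta/4$;*
2. *the $a$-stopped transcripts under $P_a$ and $Q$ are within total variation $1/2$.*

*Then the agent has expected regret at least $T\Delta/24$ in some environment satisfying (A1)–(A3).*

*Proof.* Let $N_a$ and $M_a$ count plays and calls of $a$. Some $a$ satisfies

$$\mathbb E_Q\Big[\frac{N_a}T+\frac{N_a+M_a}{T+M}\Big]\le\frac2K.$$

Let $E$ be the event that neither cap is exceeded. Markov's inequality gives $Q(E)\ge0.95$. The stopped transcript determines $E$, so $P_a(E)\ge0.45$. Hence $E$ has probability at least $0.35$ under some parameters as in condition 1. On $E$ we have $N_a\le T/2$, so the sum of gaps is at least $T\Delta/8$. Lemmas 6 and 4 give expected regret at least $0.34\,T\Delta/8$. ∎

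#### A.2.3 A Shift of Unknown Direction

**Lemma 8.** $(R_T^*)^2\gtrsim T\min\{\sigma_2^2K,\ \kappa^2\sigma_1^2J\sqrt d\}$.

*Proof.* Let $u$ be uniform on $\{\pm p^{-1/2}\}^p$. Under $Q$, every $x_b$ is zero. Under $P_a$, instead $x_a=\Delta u$, where

$$\Delta^2=\tfrac14\min\{\sigma_2^2/n_Y,\ \nu^2\sqrt p/n_X\}.$$

Condition 1 of Lemma 7 holds surely.

Under both priors, the stopped transcript is the same randomized function of the first $n_X$ values of $X$ and the first $\lfloor n_Y\rfloor$ rewards from prompt $a$. For these data, with $u'$ an independent copy of $u$,

$$1+\chi^2\le e^{n_Y\Delta^2/\sigma_2^2}\;\mathbb E\,e^{n_X\Delta^2\langle u,u'\rangle/\nu^2}\le\exp\Big(\frac{n_Y\Delta^2}{\sigma_2^2}+\frac{n_X^2\Delta^4}{2p\nu^4}\Big)<2.$$

The middle step uses $\cosh t\le e^{t^2/2}$. So condition 2 holds, and substituting $n_X$ and $n_Y$ into $T\Delta/24$ proves the claim. ∎

#### A.2.4 The Product of the Two Noise Levels

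**Lemma 9.** *If $p\ge64\log(20K)$ and $\nu\sqrt J\ge\sigma_2$, then*

$$(R_T^*)^2\gtrsim T\min\Big\{\sigma_2^2K,\ \frac{\kappa\sigma_1\sigma_2d\sqrt J}{\sqrt{\log(2K)}}\Big\}.$$

*Proof.* Let $g_1,\dots,g_K$ be independent $\mathcal N(0,I/p)$ vectors. Set $x_b=\Delta g_b$, where

$$\Delta^2=\frac16\min\Big\{\frac{\sigma_2^2}{n_Y},\ \frac{\nu\sigma_2p}{\sqrt{Tn_X\log(2K)}}\Big\}.$$

Under $Q$, let $u$ be another independent $\mathcal N(0,I/p)$ vector. Under $P_a$, let $u=g_a$.

**Condition 1.** Since $\sigma_2\le\nu\sqrt J\le\nu\sqrt T$, we have $\Delta^2\le\nu^2p$. It therefore suffices that

$$\tfrac12\le\|u\|^2\le2,\qquad\|g_b\|^2\le2\ \text{ and }\ \langle g_b,u\rangle\le\tfrac14\quad(b\ne a).$$

By Chernoff bounds for $\chi_p^2$, each norm inequality fails with probability at most $e^{-p/64}$. Given $\|u\|^2\le2$, the Gaussian tail gives the same bound for each inner product. The total failure probability is at most $2Ke^{-p/64}\le0.1$.

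**A coupling for condition 2.** Sample each prompt's sequence of $X$-values in advance. The stopped transcript uses at most the first $n_X$ values of prompt $a$, which we call $\mathcal W$. Let $h=\mathbb E[g_a\mid\mathcal W]$ and $r=g_a-h$. By Gaussian conditioning, $r$ is independent of $\mathcal W$, and

$$h\sim\mathcal N\Big(0,\frac{\rho I}p\Big),\qquad r\sim\mathcal N\Big(0,\frac{(1-\rho)I}p\Big),\qquad\rho=\frac{n_X\Delta^2}{p\nu^2+n_X\Delta^2}\le\frac{n_X\Delta^2}{p\nu^2}.$$

Let $h',r'$ be fresh independent copies of $h,r$. Keep $\mathcal W$, and the vectors and $X$-values of all other prompts. Realize the two priors by

$$P_a:\ (g_a,u)=(h+r,\ h+r),\qquad Q:\ (g_a,u)=(h+r',\ h'+r).$$

The second assignment has the correct law: $(\mathcal W,h+r')$ is distributed as $(\mathcal W,h+r)$, and $h'+r\sim\mathcal N(0,I/p)$ is independent of it.

**The divergence.** Condition on all these variables and on the agent's internal randomness. The two stopped interactions now differ only in their mean rewards.

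For prompt $a$ the difference is $\Delta D$, where $D=\|h+r\|^2-\langle h+r',h'+r\rangle$. Here

$$\mathbb ED^2\le2(1+2/p)+2/p\le3.$$

For $b\ne a$ the difference is $\Delta\langle g_b,h-h'\rangle$. The largest of $K$ squared standard normals has mean at most $4\log(2K)$, by Jensen's inequality and $\mathbb Ee^{\mathcal N(0,1)^2/4}=\sqrt2$. Since these $g_b$ are independent of $h-h'$,

$$\mathbb E\max_{b\ne a}\langle g_b,h-h'\rangle^2\le\frac{8\rho\log(2K)}p .$$

Prompt $a$ is played at most $n_Y$ times, and the others at most $T$ times in total. The chain rule and joint convexity bound the divergence between stopped transcripts by

$$\mathrm{KL}\le\frac{\Delta^2}{2\sigma_2^2}\Big(3n_Y+\frac{8T\rho\log(2K)}p\Big)\le\frac{3n_Y\Delta^2}{2\sigma_2^2}+\frac{4Tn_X\Delta^4\log(2K)}{p^2\nu^2\sigma_2^2}\le\frac14+\frac19 .$$

So condition 2 holds, and Lemma 7 proves the claim. ∎

*Proof of Theorem 2.* If $K<80$, then $H\le80\sigma_2^2$ and Lemma 5 suffices. Otherwise, it is enough to show

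$$(R_T^*)^2\gtrsim \frac{T\min\{\sigma_2^2K,\,t\}}{\sqrt{\log(2K)}}$$

for each of the four summands $t$ in (2).

Lemma 5 handles the first two. The other two vanish if $\kappa=0$, so let $\kappa>0$. Lemma 8 handles the fourth unless $d=1$, in which case that summand is at most $\sigma_1^2J$.

Lemma 9 handles the third when its hypotheses hold. If $\nu\sqrt J<\sigma_2$, the third summand is at most $4\sigma_2^2d$. If $p<64\log(20K)$, it is at most

$$\tfrac12\sqrt d\,(\sigma_1^2J+\sigma_2^2d)\lesssim\sqrt{\log(2K)}\,(\sigma_1^2J+\sigma_2^2d).$$

Lemma 5 covers both cases. ∎

### A.3 Proofs of the Corollaries

*Proof of Corollary 1.* By the arithmetic–geometric mean inequality, the third summand in (2) is at most $\frac12\kappa\sqrt d\,(\sigma_1^2K+\sigma_2^2d)$. It is also at most $\frac12(\sigma_1^2K+\sigma_2^2d^2)$. With $\kappa\le1$, these give the two inequalities.

For $\sigma_1=\sigma_2/d$, substitution gives $H\asymp\sigma_2^2d(1+\kappa\sqrt d)$ when $K=d^3$, and $H\asymp\sigma_2^2d^2(1+\kappa^2\sqrt d)$ when $K=d^4$. ∎

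*Proof of Corollary 2.* Put $x=\sigma_1^2J/(\sigma_2^2d)$ and $y=\kappa^2\sigma_1^2J/\sigma_2^2$, so that $\chi=x+y$. Then

$$\frac H{\sigma_2^2d}=\min\Big\{\frac Kd,\ 1+x+\sqrt y+\frac y{\sqrt d}\Big\}.$$

The second entry lies between $\sqrt\chi$ and $2+2\chi$.

For the last claim, the algorithm uses the simulator only when $M>T$. In the normalization of Section 4, $\chi\le1$ gives $\tau\sqrt J\le10$, and hence $q'\lesssim Lq$. Over all phases, each prompt then needs $\lesssim L^2\bar H/(J\epsilon_*^2)\le T/(C_2J)$ draws. For large $C_2$ this is at most $T/(2J)\le M/K$, so an even offline sample supplies every draw. ∎
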